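\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\lo}{\underline{c}}
\newcommand{\up}{\overline{c}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Certified Inference for Individual Case Probabilities\\ without Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A phenotyping model built from electronic health records is meant to be applied to actual patients. With $p$ covariates and $n$ labels, debiased confidence intervals for such a patient have log-odds length of order $\sqrt{p/n}$, and their validity rests on sparsity. Distribution-free intervals cannot shrink at all. We show that one continuous risk factor, acting linearly on bounded log-odds, removes both obstacles. The mean squared error of any pilot estimate of the case probabilities can then be bounded by a statistic that is linear in the labels. This gives intervals with finite-sample coverage, on average over patients, whose length is of the order of the pilot's error plus $n^{-1/4}$. In the sub-Gaussian logistic model no sparsity is needed once the database holds $N\geq Cp$ records, however few are labeled. If the conditional law of the risk factor is known, the dependence on all other covariates may be arbitrary. Among intervals that are valid over $K$-sparse models, we prove that the optimal length over $k$-sparse models is of order
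$\sqrt{k\log p/n}+\min\{\sqrt{K\log p/n},\,n^{-1/4}\}+\sqrt{K\log p/N}$.
No such adaptation is possible for the probit link. The proofs rest on a reverse Jensen inequality for logistic curves.
\end{abstract}

\section{Introduction}
A hospital database holds the electronic health records (EHR) of many patients, but a reliable disease label exists only for the few whose charts a physician has reviewed. A prediction model is fitted to the reviewed charts and then assigns a case probability to everybody else. Whether further review can be skipped depends on how far the assigned probabilities may be from the true ones.

\citet{guo2021} posed this as a confidence interval problem in sparse logistic regression. With $n$ labels and $p$ covariates, their LiVE estimator of the log-odds $x_*^\top\beta$ is asymptotically normal for every loading $x_*$. Its standard error is of order $\|x_*\|_2/\sqrt n$, and $\beta$ must have somewhat fewer than $\sqrt n/\log p$ nonzero entries. Two difficulties remain. First, the covariate vector of an actual patient has mean squared norm of order $p$, so the interval does not shrink when $p\gtrsim n$. In their Table 1, a loading drawn from the patient population receives intervals of average length $0.74$ to $0.88$ on the probability scale. Second, coverage depends on the sparsity assumption. Dropping all assumptions does not help, since \citet{barber2020} proved that distribution-free intervals for a case probability cannot shrink.

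\subsection{Problem Formulation}
The database consists of i.i.d.\ pairs $(X_i,y_i)$, $1\leq i\leq N$, where $X_i$ has law $P$ and
\begin{equation}
\PP(y_i=1\mid X_i)=\mu(X_i),\qquad \mu=h\circ\eta,\qquad h(t)=e^t/(1+e^t).
\label{eq:model}
\end{equation}
All $X_i$ are observed. The label $y_i$ is observed only for $i\in S$, where $S$ is an independent simple random sample of size $n\geq2$. The log-odds $\eta$ lies in a known class $\F$. High-dimensional logistic regression is the case $\eta(x)=x^\top\beta$.

Let $X_*\sim P$ be a new patient. As in \citet{barber2020}, we ask for
\begin{equation}
\PP\{\mu(X_*)\in\CI(X_*)\}\geq1-\alpha .
\label{eq:honest}
\end{equation}
An interval is \emph{honest} over a model if \eqref{eq:honest} holds for every law in it. We are given a pilot estimate $\hmu$ with values in $[0,1]$. It is fitted by any method on separate data and is treated as fixed. Its unknown error is
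\[
\tau=\Big\{\int(\mu-\hmu)^2\,dP\Big\}^{1/2}.
\]
Can an interval be honest over a model that is far too large to estimate from $n$ labels, and yet be short whenever $\tau$ happens to be small?

\subsection{Our Results and Contribution}
We show that it can, if the log-odds are bounded and depend linearly on one continuous covariate $A$ with a slope bounded away from zero. Age and blood pressure are natural candidates for $A$.
\begin{enumerate}
\item We construct honest intervals of expected length $O(\tau+n^{-1/4})$ (Theorem \ref{thm:length}). In the logistic model they are honest for every design and every $\beta$ with bounded log-odds, sparse or not. The length bound holds for unknown sub-Gaussian designs once $N\geq Cp$, with no relation between $p$ and $n$. If the law of $A$ given the other covariates $Z$ is known, the result holds over all bounded log-odds $\theta(Z)A+g(Z)$ with \emph{arbitrary measurable} $\theta$ and $g$.
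\item For a fixed loading we obtain an interval that is valid without sparsity. Its length has the order of the LiVE interval whenever $\tau\lesssim n^{-1/4}$ and $N\geq Cp$ (Theorem \ref{thm:loading}). The rate condition behind debiasing is thus checked from the data.
\item We determine the optimal length in the sparse logistic model as a function of the numbers of labels and records, the true sparsity and the assumed sparsity (Theorem \ref{thm:minimax}). Adaptation requires unlabeled records. It fails for the probit link, for a binary or inactive $A$, and for unbounded log-odds (Proposition \ref{prop:necessity}).
\item The main tool is an inequality for mixtures of logistic curves with random slope and intercept (Theorem \ref{thm:jensen}). We prove it by continuing the mixture into the complex plane.
\end{enumerate}

The results are theoretical, and we report no numerical study. The constant in the length bound comes from a compactness argument. It may be very large when $A$ is weak or the log-odds have a wide range, although neither the procedure nor its coverage involves this constant. For an unknown design the procedure solves a convex program for which we have no polynomial-time algorithm.

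\subsection{Comparison with Existing Literature}
Intervals for a fixed loading in sparse linear models are studied by \citet{cai2017}, \citet{cai2021} and \citet{xie2026}. For logistic models see \citet{guo2021} and, with unlabeled data and surrogates, \citet{hou2023}. Their guarantee holds for each $x_*$. This is stronger than \eqref{eq:honest}, but it assumes some form of sparsity and leads to long intervals for dense loadings. Higher-order orthogonality \citep{mackey2018,bonhomme2024} weakens the rate required of the pilot without verifying it. The tests of \citet{liu2020} can detect a large bias, but cannot confirm a small one.

The rate $n^{-1/4}$ is familiar from honest confidence balls in Gaussian regression \citep{li1989,baraud2004}. The closest high-dimensional results are those of \citet{nickl2013} and \citet{cai2018}, who subtract a known noise variance from a validation error. \citet{cai2018} also show that adaptation is impossible when the noise level and the design are unknown. For binary outcomes the noise level is necessarily unknown, because it is a function of $\mu$. One can use products of residuals instead \citep{robins2006,kong2018,lee2021,aronow2026}, but this needs an effective dimension of smaller order than $n^2$. Theorem \ref{thm:length} has no such restriction.

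Calibration bands \citep{dimitriadis2023} concern averages over patients with equal scores. Intervals for the Brier score \citep{park2026} concern the sum of $\tau^2$ and the noise level. For the part of $\tau^2$ that calibration misses, \citet{perez2023} give a lower bound. \citet{johnson2024} obtain upper bounds from two independent labels per individual. We use one label.

Several ingredients come from earlier work. Omitted covariates are known to flatten a logistic curve \citep{gail1984,neuhaus1991}, and \citet{wang2003} found unbounded random intercepts that leave it exactly logistic. The use of a continuous regressor to identify heterogeneity goes back to econometrics \citep{lewbel2000,fox2012}. Inequalities like Theorem \ref{thm:jensen} are known for strongly identifiable mixtures with a bounded number of components \citep{chen1995,nguyen2013}, whereas we need arbitrary mixing laws. Obtaining a linear statistic by convex duality follows \citet{donoho1991} and \citet{juditsky2009}. A known conditional law of a covariate is the model-X assumption of \citet{candes2018}.

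\subsection{Notation}
We write $Pf=\int f\,dP$, $P_Nf=N^{-1}\sum_if(X_i)$, $\langle f,m\rangle_N=P_N(fm)$ and $\|f\|_N^2=P_Nf^2$. A function is identified with its vector of values on the database when convenient. The length of an interval $I$ is $|I|$, the sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, and $\Phi$ is the standard normal distribution function. The positive constants $c$ and $C$ may change between occurrences. They depend only on $\alpha$ and on the constants in the stated conditions, as do those implicit in $\lesssim$, $\gtrsim$ and $\asymp$. Suprema over $\F$ are assumed measurable.

\section{Methodology}
We first explain why $\tau$ is hard to bound. We then construct an upper confidence bound for it and derive the intervals. Throughout, $\gamma=\alpha/3$ and $B$ is a known bound on $|\eta|$.

\subsection{Challenges Underlying Certification}
The validation Brier score estimates $\tau^2+P[\mu(1-\mu)]$, and the two terms are hard to separate. Suppose $\mu=\hmu\pm r$, with signs that depend on the covariates in a way too complex to learn. Then the labels look just as they would if $\hmu$ were exact.

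Now suppose $\eta(a,z)=\theta a+g(z)$. Then $\partial_a\mu=\theta\mu(1-\mu)$. For known $\theta\neq0$ the noise level is therefore a \emph{linear} functional of $\mu$, and hidden heterogeneity shows up as a flatter average curve. The slope is unknown, however, and a flatter curve may just mean a smaller slope. We will show that bounded heterogeneity always changes the shape of the curve as well, by an amount proportional to its variance.

\subsection{Certificate: Connecting Quadratic to Linear}
\label{sec:cert}
The candidate vectors of case probabilities form the set
\[
\M=\Big\{\big(h(\eta'(X_i))\big)_{i\leq N}:\ \eta'\in\F,\ \max_i|\eta'(X_i)|\leq B\Big\}.
\]
For $f\in\R^N$ and $M\geq1$ define
\[
\lo(f)=\inf_{m\in\M}\big\{\langle f,m\rangle_N-\|m-\hmu\|_N^2\big\},\qquad
\up_M(f)=\sup_{m\in\M}\big\{\langle f,m\rangle_N-M\|m-\hmu\|_N^2\big\}.
\]
Since $\mu\in\M$, every $f$ satisfies
\begin{equation}
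\|\mu-\hmu\|_N^2\ \leq\ \langle f,\mu\rangle_N-\lo(f)\ \leq\ M\|\mu-\hmu\|_N^2+\up_M(f)-\lo(f).
\label{eq:basic}
\end{equation}
The middle term is affine in $\mu$, so the labels estimate it at rate $n^{-1/2}$. We choose $f$ to make the upper bound small. For each integer $j$ with $2\leq2^j\leq n$, let $\hf_j$ solve the convex program
\begin{equation}
\text{minimize}\quad\up_{2^j}(f)-\lo(f)\quad\text{subject to}\quad\|f\|_\infty\leq2^j
\label{eq:program}
\end{equation}
up to an error $1/n$. To be definite, take the first such rational vector in a fixed enumeration. The program uses neither $S$ nor the labels. Put
\begin{equation}
T_j=\frac1n\sum_{i\in S}\hf_{j,i}\,y_i-\lo(\hf_j),\qquad
\hrho^{\,2}=\min_j\Big\{T_j+5\cdot2^j\sqrt{\log(2^j/\gamma)/n}\Big\},
\label{eq:rho}
\end{equation}
and truncate $\hrho^{\,2}$ to $[0,1]$. We call $\hrho$ the certificate. The user does not have to say which covariate plays the role of $A$.

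\subsection{Inference for Case Probabilities}
The proposed interval is
\begin{equation}
\CI(x)=\big[\hmu(x)-\hrho/\sqrt\gamma,\ \hmu(x)+\hrho/\sqrt\gamma\big]\cap[0,1].
\label{eq:CI}
\end{equation}
The certificate also controls labeling errors. Suppose $\|\mu-\hmu\|_N\leq\hrho$, and take any threshold $c_*$ and margin $t>0$. Among the patients in the database with $|\hmu-c_*|\geq t$, at most $N\hrho^{\,2}/t^2$ have $\mu$ and $\hmu$ on different sides of $c_*$.

For a fixed loading $x_*$ in the linear logistic model, truncate $\hmu$ to $[h(-B),h(B)]$ at the outset; this does not increase $\tau$. Let $c_B=h'(B)$. Let $\widehat w$ minimize $\|w\|_\infty$ subject to $N^{-1}\sum_iw_iX_i=x_*$. With the inverse-variance weights of \citet{guo2021}, our interval for $x_*^\top\beta$ is
\begin{equation}
I(x_*)=\langle\widehat w,h^{-1}(\hmu)\rangle_N+\frac1n\sum_{i\in S}\frac{\widehat w_i\{y_i-\hmu(X_i)\}}{\hmu(X_i)\{1-\hmu(X_i)\}}
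\ \pm\ \|\widehat w\|_\infty\bigg\{\frac5{c_B}\sqrt{\frac{\log(2/\gamma)}n}+\frac{\hrho^{\,2}}{2c_B^2}\bigg\}.
\label{eq:loading}
\end{equation}
If the constraint has no solution, we set $I(x_*)=\R$.

\subsection{Known Conditional Law: No Restriction on the Other Covariates}
\label{sec:known}
Suppose $X=(A,Z)$ with $A\in[-1,1]$, and the law $Q_z$ of $A$ given $Z=z$ is known, as it is for a randomized dose. We can then work with
\[
\F_{\rm all}=\{\theta(z)a+g(z):\ \theta,g\text{ measurable},\ |\theta|+|g|\leq B\}.
\]
For each $z$, carry out the construction of Section \ref{sec:cert} in $L^2(Q_z)$. The pilot is $\hmu(\cdot,z)$, and the candidate set is the two-parameter family $\{a\mapsto h(\theta a+g):|\theta|+|g|\leq B\}$. This gives a functional $\lo_z$ and functions $\hf_{j,z}$, which we select among rational step functions. Define $\hrho$ by \eqref{eq:rho} with
\[
T_j=\frac1n\sum_{i\in S}\big\{\hf_{j,Z_i}(A_i)\,y_i-\lo_{Z_i}(\hf_{j,Z_i})\big\},
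\]
and use the interval \eqref{eq:CI}. This version needs no unlabeled records, and its programs do not depend on the dimension of $Z$.

\section{Theoretical Justification}
\subsection{Model Conditions}
\begin{enumerate}
\item[(C1)] $\eta\in\F$ and $|\eta(X)|\leq B$ almost surely, where $\F$ and $B\geq1$ are known.
\item[(C2)] $X=(A,Z)$ with $A\in[-1,1]$, and every member of $\F$ is affine in $a$ for each $z$. The conditional law $Q_z$ of $A$ given $Z=z$ has a density bounded by $L$. The true log-odds $\eta(a,z)=\theta(z)a+g(z)$ satisfy $|\theta(Z)|\geq b>0$ almost surely.
\item[(C3)] $X\in\R^p$, the matrix $\Sigma=\E XX^\top$ is invertible, and $\|v^\top X\|_{\psi_2}\leq\sigma(v^\top\Sigma v)^{1/2}$ for all $v$.
\end{enumerate}
Condition (C1) is an almost sure version, with a known constant, of the overlap condition (A2) of \citet{guo2021}. In the linear logistic model, (C2) asks for one bounded continuous covariate with a non-negligible coefficient. The other covariates may be discrete and may depend on it. Condition (C3) is used only where stated.

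\subsection{Coverage and Length}
Coverage needs only (C1).
\begin{Proposition}
\label{prop:cover}
Suppose {\rm(C1)} holds and $N\geq3/\alpha$. The certificate of Section \ref{sec:cert} satisfies
$\PP(\|\mu-\hmu\|_N\leq\hrho\mid X_1,\dots,X_N)\geq1-\gamma$.
For $\F=\F_{\rm all}$, the certificate of Section \ref{sec:known} satisfies $\PP(\tau\leq\hrho)\geq1-\gamma$. In both cases the interval \eqref{eq:CI} satisfies \eqref{eq:honest}.
\end{Proposition}

Our main result bounds the certificate. The expected length of \eqref{eq:CI} is at most $2(\E\hrho^{\,2}/\gamma)^{1/2}$.

\begin{Theorem}
\label{thm:length}
Suppose {\rm(C1)} and {\rm(C2)} hold, and let $\hmu$ be any pilot.
\begin{enumerate}
\item[\rm(a)] If $Q_z$ is known and $\F=\F_{\rm all}$, the certificate of Section \ref{sec:known} satisfies
\begin{equation}
\E\hrho^{\,2}\leq C\big(\tau^2+n^{-1/2}\big).
\label{eq:main}
\end{equation}
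\item[\rm(b)] If $\F$ is a union of $H$ classes of pseudo-dimension at most $D$, where $D\geq1$, the certificate of Section \ref{sec:cert} satisfies
\[
\E\hrho^{\,2}\leq C\Big(\tau^2+n^{-1/2}+\frac{\log H+D\log N}{N}\Big).
\]
\item[\rm(c)] If $\F$ consists of all linear functions on $\R^p$, {\rm(C3)} holds and $N\geq Cp$, the certificate of Section \ref{sec:cert} satisfies \eqref{eq:main}.
\end{enumerate}
The constant $C$ depends only on $\alpha,b,B,L$, and in {\rm(c)} also on $\sigma$.
\end{Theorem}

In (b) and (c) the design is unknown. The size of the model is compared with the number of records $N$, and never with the number of labels $n$. Sparsity or other structure may make $\tau$ small, but it plays no part in validity. The same is true for a fixed loading.

\begin{Theorem}
\label{thm:loading}
Let $\F$ consist of all linear functions on $\R^p$, and suppose {\rm(C1)} holds. For every $x_*\in\R^p$,
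$\PP\{x_*^\top\beta\in I(x_*)\mid X_1,\dots,X_N\}\geq1-\alpha$.
Under the conditions of Theorem \ref{thm:length}{\rm(c)} there is an event $\mathcal E$ of probability at least $1-Ce^{-cN}$ such that, for every $x_*$,
\[
\E\big[\,|I(x_*)|\,\mathbf 1_{\mathcal E}\big]\leq C\,(x_*^\top\Sigma^{-1}x_*)^{1/2}\big(n^{-1/2}+\tau^2\big).
\]
\end{Theorem}

\subsection{Optimality}
Fix $\alpha<1/2$, $B\geq3$, $L\geq1$, $0<b\leq1$, and $\sigma$ larger than a suitable absolute constant. Let $\Theta(k)$ be the set of laws of $(X,y)$ with $\eta(x)=x^\top\beta$ and $\|\beta\|_0\leq k$ for which (C1)--(C3) hold, with $A$ the first coordinate, and the eigenvalues of $\Sigma$ lie in $[1/4,4]$. As in \citet{cai2017}, we measure adaptivity by
\[
\mathbf L(k,K)=\inf_{\CI\text{ honest over }\Theta(K)}\ \sup_{\Theta(k)}\ \E|\CI(X_*)|.
\]
The infimum is over all intervals based on $N$ records with $n$ labels. No pilot is supplied.

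\begin{Theorem}
\label{thm:minimax}
Let $n\to\infty$. Suppose that $2\leq k\leq K\leq p^{1/3}$, that $n\leq N\leq p^{C_*}$ for a constant $C_*$, and that $(k/n+K/N)\log p\log N\to0$. Then
\[
\mathbf L(k,K)\asymp\sqrt{\frac{k\log p}{n}}+\min\bigg\{\sqrt{\frac{K\log p}{n}},\ n^{-1/4}\bigg\}+\sqrt{\frac{K\log p}{N}}.
\]
\end{Theorem}

For $N=n$ the rate is $\sqrt{K\log p/n}$, so labeled data alone permit no adaptation. If $N\geq K\sqrt n\log p$, honesty over $\Theta(K)$ costs at most $n^{-1/4}$, even for $K\gg n$. If in addition $k\log p\geq\sqrt n$, the optimal length is the estimation rate $\sqrt{k\log p/n}$. This is the range of sparsity that debiasing theory excludes.

\begin{Proposition}
\label{prop:necessity}
Assume the conditions of Theorem \ref{thm:minimax}, and also $K\log p\log N=o(n)$. Then $\mathbf L(k,K)\gtrsim\sqrt{K\log p/n}$ after any one of the following changes to the definition of $\Theta$:
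\begin{enumerate}
\item[\rm(i)] the link $h$ is replaced by $\Phi$;
\item[\rm(ii)] $A$ takes values in $\{-1,1\}$ instead of having a density;
\item[\rm(iii)] $b=0$.
\end{enumerate}
Next let $A$ and $Z$ be independent and uniform on $[-1,1]$ and $[0,1]$. Any interval that is honest over all log-odds $\theta a+g(z)$ with $1\leq\theta\leq2$, with no bound on $g$, has expected length at least $c>0$ at $\eta(a,z)=a$, for all $n$ and $N$.
\end{Proposition}

\subsection{Analysis Related to Curvature}
An average of logistic curves close to a given one can approximate it with an error of second order. The next theorem shows that the error is never of smaller order.

\begin{Theorem}[Reverse Jensen inequality]
\label{thm:jensen}
For all $b,R,L>0$ there is $\kappa>0$ with the following property. Let $b\leq|\theta|\leq R$ and $|g|\leq R$. Let $Q$ be a law on $[-1,1]$ with density at most $L$. Then every random vector $(U,V)$ with values in $[-R,R]^2$ satisfies
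\[
\int\big|\E\,h\big((\theta+U)a+g+V\big)-h(\theta a+g)\big|\,Q(da)\ \geq\ \kappa\,\E(U^2+V^2).
\]
\end{Theorem}

The vector $(U,V)$ need not be centered, so hidden heterogeneity cannot be offset by a change of slope or intercept. By duality, the inequality yields one bounded function $f_0$ such that $P[f_0(m-\mu)]$ is comparable to $P(m-\mu)^2$ for all candidates $m$. The function $f_0$ depends on the unknown law. It serves only to show that the value of \eqref{eq:program} is small, much as $\Sigma^{-1}x_*$ shows feasibility of the program in \citet{guo2021}.

\section{Proof}
We prove Theorem \ref{thm:jensen}, Proposition \ref{prop:cover} and Theorem \ref{thm:length} here. The remaining proofs are in Appendix \ref{app}. Write
\[
\Rem(t,w)=h(t+w)-h(t)-h'(t)w .
\]
On the real line $0<h'\leq1/4$ and $|h''|\leq1/4$, so $|\Rem(t,w)|\leq w^2/8$. If $Q$ is a law on $[-1,1]$ with density at most $L$, then $L\geq1/2$ and
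\begin{equation}
Q\Big\{a:\ |ua+v|\geq\frac{\max(|u|,|v|)}{8L}\Big\}\geq\frac12\qquad\text{for all }u,v\in\R .
\label{eq:smallball}
\end{equation}
Indeed, if $|v|\geq2|u|$ then $|ua+v|\geq|v|/2$ for all $a$. Otherwise $|u|\geq\max(|u|,|v|)/2$, and the set $\{|ua+v|<|u|/(4L)\}$ has length $1/(2L)$.

\subsection{Proof of Theorem \ref{thm:jensen}}
\begin{Lemma}
\label{lem:rigid}
Let $b_0,b_1\in\R$, and let $q(t)=q_0+q_1t+q_2t^2$ be nonnegative on $\R$. Let $\nu$ be a nonnegative measure on $[-R_0,R_0]^2\setminus\{0\}$ with $\int(u^2+v^2)\,d\nu<\infty$. Then
\[
F(t)=(b_1t+b_0)h'(t)+q(t)h''(t)+\int\Rem(t,ut+v)\,\nu(du,dv)
\]
is real analytic on $\R$. If $F\equiv0$, then $q=0$ and $\nu=0$.
\end{Lemma}

\begin{proof}
The function $h$ is meromorphic and $2\pi\ii$-periodic. Its poles are the odd multiples of $\pi\ii$; they are simple, with residue $1$. Put $\lambda=1+u$. Suppose that $t$ ranges over a compact subset of $\mathbb C$ and that the segments from $t$ to $\lambda t+v$ stay away from the poles, uniformly over the support of $\nu$. Taylor's formula then gives $|\Rem(t,ut+v)|\leq C(u^2+v^2)$. So the formula for $F$ is holomorphic on any open set where this condition holds locally. One such set is the strip $|\im t|<1/(1+R_0)$, which proves analyticity. Now assume that $F=0$ on $\R$.

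\emph{Step 1: $\lambda>1/2$ almost everywhere.} For $t$ sufficiently negative, $\Rem(t,ut+v)\geq0$ on all of $[-R_0,R_0]^2$. When $\lambda t+v\leq0$ this follows from convexity of $h$ on $(-\infty,0]$. Otherwise $h(\lambda t+v)\geq1/2$, while the other two terms of $\Rem$ are $O(|t|e^t)$. The identity $F=0$ gives $\int\Rem\,d\nu\leq Ct^2e^t$. On $\{\lambda\leq1/2\}$ we have $\Rem\geq h(t/2-R_0)-C|t|e^t\geq ce^{t/2}$. Hence $\nu\{\lambda\leq1/2\}\leq Ct^2e^{t/2}$, which tends to $0$ as $t\to-\infty$.

\emph{Step 2: $\lambda$ is an integer almost everywhere.} By Step 1, $F$ is holomorphic on the half-plane $\re t<-2R_0-2$, and so it vanishes there. For real $x\neq0$ and real $\phi$,
\[
\re h(x+\ii\phi)=\frac12+\frac{\sinh x}{2(\cosh x+\cos\phi)} .
\]
Take a real $t<-2R_0-2$, so that $x=\lambda t+v<0$. By periodicity,
\[
0=F(t)-\re F(t+2\pi\ii)=4\pi^2q_2h''(t)+\int\frac{|\sinh x|\,(1-\cos2\pi\lambda)}{2(\cosh x+1)(\cosh x+\cos2\pi\lambda)}\,d\nu .
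\]
Here $q_2\geq0$, $h''(t)>0$, and the integrand is nonnegative. Thus $q_2=0$, and $\nu$ is carried by $\lambda\in\{1,\dots,\ell\}$ for some finite $\ell$. Since $q\geq0$, it is a constant $q_0\geq0$.

\emph{Step 3: $\lambda=1$ almost everywhere.} Remove from $\mathbb C$ the horizontal segments
\[
\{|\re t|\leq R_0,\ \im t=(2j+1)\pi/\lambda\},\qquad j\in\mathbb Z,\quad\lambda\in\{1,\dots,\ell\}.
\]
The remaining set $\Omega$ is open, connected and contains $\R$. The part of the integral with $\lambda=1$ is holomorphic on $\Omega$ by the Taylor bound. So is the part with $\lambda\geq2$, because there $\nu$ is finite and the integrand is locally uniformly bounded. Hence $F=0$ on $\Omega$.

Integrate $F$ around the rectangle with corners $\pm(R_0+1)$ and $\pm(R_0+1)+2\ii$. Its boundary lies in $\Omega$, since $\pi$ is irrational. Apart from the terms $h(\lambda t+v)$ with $\lambda\geq2$, everything in $F$ is holomorphic on $|\im t|<\pi$ and contributes zero. For $\lambda\geq2$ we have $\pi/\lambda<2$. So $h(\lambda t+v)$ has $n_\lambda\geq1$ poles inside the rectangle, each with residue $1/\lambda$. By Fubini's theorem $\int_{\lambda\geq2}(n_\lambda/\lambda)\,d\nu=0$, and therefore $\nu\{\lambda\geq2\}=0$.

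\emph{Step 4.} Now $u=0$ almost everywhere. On the half-plane of Step 2 we get $0=F(t+2\pi\ii)-F(t)=2\pi\ii\,b_1h'(t)$, so $b_1=0$. As $t\to-\infty$, we have $h'(t)=e^t-2e^{2t}+O(e^{3t})$, $h''(t)=e^t-4e^{2t}+O(e^{3t})$, and
\[
\Rem(t,v)=(e^v-1-v)e^t-(e^{2v}-1-2v)e^{2t}+O(v^2e^{3t})
\]
uniformly in $|v|\leq R_0$. The coefficients of $e^t$ and $e^{2t}$ in $F$ must vanish, so
\[
jb_0+j^2q_0+\int(e^{jv}-1-jv)\,d\nu=0,\qquad j=1,2 .
\]
Subtracting twice the first equation from the second gives $2q_0+\int(e^v-1)^2d\nu=0$. Since $\nu$ has no mass at the origin, $q_0=0$ and $\nu=0$.
\end{proof}

Suppose that Theorem \ref{thm:jensen} is false. Then there are admissible $\theta_m,g_m,Q_m,(U_m,V_m)$ with $s_m=\E(U_m^2+V_m^2)>0$ and $\int|F_m|\,dQ_m\to0$, where
\[
F_m(a)=s_m^{-1}\big\{\E h\big((\theta_m+U_m)a+g_m+V_m\big)-h(\theta_ma+g_m)\big\}.
\]
Write $(U_m,V_m)=r(e_1,e_2)$ in polar coordinates. Let $G_m$ be the law of $(r,e)$ reweighted by $r^2/s_m$. It is a probability measure on the compact set $[0,2R]\times S^1$. Taylor's formula gives
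\[
F_m(a)=(\bar u_ma+\bar v_m)\,h'(\theta_ma+g_m)+\int\Gamma(a,\theta_m,g_m,r,e)\,dG_m ,
\]
where $(\bar u_m,\bar v_m)=\E(U_m,V_m)/s_m$ and
\[
\Gamma(a,\theta,g,r,e)=(e_1a+e_2)^2\int_0^1(1-s)\,h''\big(\theta a+g+sr(e_1a+e_2)\big)\,ds .
\]
The function $\Gamma$ is continuous, also at $r=0$, and $|\Gamma|\leq1/4$ for $|a|\leq1$. Since $h'(\theta_ma+g_m)\geq h'(2R)$, inequality \eqref{eq:smallball} shows that $(\bar u_m,\bar v_m)$ is bounded.

Pass to a subsequence along which $(\theta_m,g_m,\bar u_m,\bar v_m)\to(\theta,g,\bar u,\bar v)$ and $G_m\to G$ weakly. Then $\theta\neq0$ and $G$ is a probability measure. By uniform continuity of $\Gamma$, the functions $F_m$ converge uniformly on $[-1,1]$ to the corresponding function $F_\infty$.

In the variable $t=\theta a+g$, the function $F_\infty$ has the form in Lemma \ref{lem:rigid}. The polynomial is $q=\frac12\int_{r=0}(e_1a+e_2)^2dG$. The measure $\nu$ is the image of $r^{-2}\mathbf 1_{r>0}\,dG$ under $(r,e)\mapsto r(e_1/\theta,\ e_2-e_1g/\theta)$. Since $G$ has mass one, $q$ and $\nu$ are not both zero. By the lemma, $F_\infty$ has finitely many zeros in $[-1,1]$. So for some $\epsilon>0$ the set $\{a\in[-1,1]:|F_\infty(a)|\leq\epsilon\}$ has Lebesgue measure at most $1/(2L)$. Then $\int|F_\infty|\,dQ_m\geq\epsilon/2$ for all $m$, which contradicts $\int|F_m|\,dQ_m\to0$. \qed

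\subsection{Proof of Proposition \ref{prop:cover}}
Condition on the covariates. Let $v\in[-M,M]^N$ and $m\in[0,1]^N$ depend only on them, and put
$\xi=n^{-1}\sum_{i\in S}v_i(y_i-m_i)-\langle v,\mu-m\rangle_N$.
Apply Hoeffding's lemma first to the labels given $S$, and then to the choice of $S$. The second step is allowed because sampling without replacement does not increase the moment generating function of a sum \citep[Theorem 4]{hoeffding1963}. We get $\E e^{t\xi}\leq\exp\{5M^2t^2/(8n)\}$. In particular, for $x>0$,
\begin{equation}
\PP\big(\pm\xi>5M\sqrt{x/n}\big)\leq e^{-x},\qquad\E|\xi|\leq3M/\sqrt n .
\label{eq:hoeffding}
\end{equation}
Take $v=\hf_j$, $m=0$, $M=2^j$ and $x=\log(2^j/\gamma)$. A union bound over $j$ and the first inequality in \eqref{eq:basic} prove the first claim.

Let $d_i=|\mu-\hmu|(X_i)$ and $d_*=|\mu-\hmu|(X_*)$. At most $\gamma N$ of the $d_i$ exceed $\|\mu-\hmu\|_N/\sqrt\gamma$. If $d_*$ exceeds this level, then at most $\gamma N$ of the $d_i$ are at least $d_*$. By exchangeability this has probability at most $(\gamma N+1)/(N+1)\leq2\gamma$. Hence \eqref{eq:CI} fails to cover with probability at most $3\gamma=\alpha$.

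In Section \ref{sec:known}, $T_j$ is an average of i.i.d.\ terms. They are bounded by $3M$ with $M=2^j$, because $|\lo_z(f)|\leq M+1$ when $|f|\leq M$. So \eqref{eq:hoeffding} holds for $\xi=T_j-\E T_j$. Integrating \eqref{eq:basic} over $z$ gives $\E T_j\geq\tau^2$. A union bound gives $\PP(\tau>\hrho)\leq\gamma$, and Markov's inequality gives \eqref{eq:honest}. \qed

\subsection{Proof of Theorem \ref{thm:length}}
Put $R=32LB$. By (C1) and \eqref{eq:smallball}, $\max(|\theta(Z)|,|g(Z)|)\leq8LB$ almost surely. For $W(a,z)=u(z)a+v(z)$ with measurable $u$ and $v$, write
\[
r_W(z)=\max(|u(z)|,|v(z)|),\qquad\Delta_W=h(\eta+W)-h(\eta).
\]
Let $\mathcal W$ be the set of such $W$ with $r_W\leq R$ everywhere.

\begin{Lemma}
\label{lem:dual}
Under {\rm(C1)} and {\rm(C2)} there are $M_0=M_0(b,B,L)$ and a measurable $f_0$ with $|f_0|\leq M_0$ such that, for all $W\in\mathcal W$,
\[
P[f_0h'(\eta)W]=0,\qquad PW^2\leq P[f_0\Delta_W]=P[f_0\Rem(\eta,W)]\leq M_0PW^2 .
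\]
\end{Lemma}
\begin{proof}
Let $M_0=2/\kappa$, with $\kappa$ from Theorem \ref{thm:jensen}. The set $\mathcal K=\{f:|f|\leq M_0\}$ is convex and weakly compact in $L^2(P)$. Take $W_1,\dots,W_m\in\mathcal W$ and a probability vector $\omega$. For each $z$, apply Theorem \ref{thm:jensen} to the law that gives mass $\omega_l$ to $(u_l(z),v_l(z))$. Since $W_l^2\leq2(u_l^2+v_l^2)$, integration over $z$ gives
\[
\max_{f\in\mathcal K}\sum_l\omega_l\big\{P[f\Delta_{W_l}]-PW_l^2\big\}
=M_0\,P\Big|\sum_l\omega_l\Delta_{W_l}\Big|-\sum_l\omega_lPW_l^2\geq0 .
\]
By the minimax theorem, some $f\in\mathcal K$ satisfies $P[f\Delta_{W_l}]\geq PW_l^2$ for all $l$. Thus the weakly closed sets $\{f\in\mathcal K:P[f\Delta_W]\geq PW^2\}$, $W\in\mathcal W$, have the finite intersection property. Let $f_0$ lie in all of them. Apply its inequality to $sW$, divide by $|s|$, and let $s\to0$ from both sides. This gives $P[f_0h'(\eta)W]=0$. The remaining claims follow from $|\Rem(\eta,W)|\leq W^2/8$.
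\end{proof}

\begin{Lemma}
\label{lem:sandwich}
Suppose there are $f$ with $\|f\|_\infty\leq C_0$ and $\varepsilon\geq0$ such that
\begin{equation}
2\|m-\mu\|_N^2-\varepsilon\leq\langle f,m-\mu\rangle_N\leq C_0\|m-\mu\|_N^2+\varepsilon\qquad\text{for all }m\in\M .
\label{eq:sandwich}
\end{equation}
If $M=2^j\geq2C_0$, then
$\langle\hf_j,\mu\rangle_N-\lo(\hf_j)\leq(2M+2)\|\mu-\hmu\|_N^2+2\varepsilon+1/n$.
The same holds in $L^2(Q_z)$ for the construction of Section \ref{sec:known}.
\end{Lemma}
\begin{proof}
Let $d=\|\mu-\hmu\|_N$. From $\|m-\hmu\|_N^2\leq2\|m-\mu\|_N^2+2d^2$ we get $\lo(f)\geq\langle f,\mu\rangle_N-\varepsilon-2d^2$. From $\|m-\mu\|_N^2\leq2\|m-\hmu\|_N^2+2d^2$ we get $\up_M(f)\leq\langle f,\mu\rangle_N+\varepsilon+Md^2$. So the objective in \eqref{eq:program} at $\hf_j$ is at most $(M+2)d^2+2\varepsilon+1/n$. Now use \eqref{eq:basic}.
\end{proof}

It suffices to establish \eqref{eq:sandwich} with a constant $C_0\geq1$. To see this, take the least $j$ with $2^j\geq2C_0$. If $2^j>n$, then $n$ is bounded and the theorem follows from $\hrho\leq1$. Otherwise Lemma \ref{lem:sandwich}, \eqref{eq:hoeffding} and $\E\|\mu-\hmu\|_N^2=\tau^2$ give
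\begin{equation}
\E\hrho^{\,2}\leq C(\tau^2+n^{-1/2})+2\E\varepsilon+\PP\{\eqref{eq:sandwich}\text{ fails}\}.
\label{eq:reduce}
\end{equation}

\noindent\underline{Proof of (a).} Fix $z$ and apply Lemma \ref{lem:dual} with $Z$ degenerate at $z$. Each candidate curve is $m=h(\eta+W)$ with $r_W\leq2B\leq R$, and $c_B|W|\leq|m-\mu|\leq|W|/4$. So \eqref{eq:sandwich} holds in $L^2(Q_z)$, for almost every $z$, with $\varepsilon=0$ and $C_0=M_0/c_B^2$. Integrating the conclusion of Lemma \ref{lem:sandwich} over $z$ gives $\E T_j\leq C\tau^2+1/n$. Together with \eqref{eq:hoeffding} this proves \eqref{eq:main}.

\medskip
In (b) and (c), a candidate that is bounded on the database need not be bounded in the population. For any $W$ that is affine in $a$, put $\widetilde W=W\mathbf 1\{r_W\leq R\}\in\mathcal W$. If $r_W(z)>R$, then $r_W(z)/(8L)>4B$. So \eqref{eq:smallball} and $W^2\leq4r_W^2$ give
\begin{equation}
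Q_z\{|W|>2B\}\geq\tfrac12,\qquad Q_z(|W|-2B)_+^2\geq\frac{Q_zW^2}{2048L^2}\qquad\text{whenever }r_W(z)>R .
\label{eq:bad}
\end{equation}

\noindent\underline{Proof of (b).} For $\eta'\in\F$ let $W=\eta'-\eta$, $\Delta=\Delta_W$ and $\chi=\mathbf 1\{|\eta'|>B\}$. By \eqref{eq:bad}, $P\{r_W>R\}\leq2P\chi$. We also have $|\Delta|\leq1$ and $h'(B+2R)|\widetilde W|\leq|\Delta_{\widetilde W}|\leq|\widetilde W|/4$. Lemma \ref{lem:dual}, applied to $\widetilde W$, therefore gives
\[
16P\Delta^2-CP\chi\leq P[f_0\Delta]\leq C\,P(\Delta^2+\chi).
\]
Let $\mathcal G$ consist of the functions
\[
f_0\Delta-3\Delta^2+C_1\chi\qquad\text{and}\qquad C_1(\Delta^2+\chi)-f_0\Delta,\qquad\eta'\in\F .
\]
For large constants $C_1$ and $C_2$, each $\psi\in\mathcal G$ satisfies $P\psi\geq P(\Delta^2+\chi)$ and $\psi^2\leq C_2(\Delta^2+\chi)$. Define
\[
\varepsilon=\sup_{\psi\in\mathcal G}\big\{(P-P_N)\psi-C_2^{-1}(P+P_N)\psi^2\big\}.
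\]
The choice $\eta'=\eta$ shows that $\varepsilon\geq0$ almost surely. If $\eta'$ defines a member of $\M$, then $P_N\chi=0$. Both of its functions $\psi$ then satisfy
\[
P_N\psi\geq(P\psi-C_2^{-1}P\psi^2)-C_2^{-1}P_N\psi^2-\varepsilon\geq-\|\Delta\|_N^2-\varepsilon .
\]
These two inequalities give \eqref{eq:sandwich} with $f=f_0$ and $C_0=\max(C_1+1,M_0)$.

We bound $\E\varepsilon$ by the offset symmetrization of \citet{liang2015}. An independent copy of the sample and independent random signs $\zeta_i$ give
\[
\E\varepsilon\leq\frac2N\,\E\sup_{\psi\in\mathcal G}Y_\psi,\qquad Y_\psi=\sum_{i=1}^N\big\{\zeta_i\psi(X_i)-C_2^{-1}\psi(X_i)^2\big\}.
\]
Given the covariates, $\E\exp(2Y_\psi/C_2)\leq1$. So the expected maximum of $Y_\psi$ over a finite set $\mathcal N$ is at most $(C_2/2)\log|\mathcal N|$.

A $[0,1]$-valued class of pseudo-dimension at most $D$ has an $\epsilon$-net of size at most $e(D+1)(2e/\epsilon)^D$ in $L^1$ of any probability measure \citep{haussler1995}. Nondecreasing transformations do not increase pseudo-dimension. Hence this bound applies, within each of the $H$ classes, to $h(\eta')$, $\mathbf 1\{\eta'>B\}$ and $\mathbf 1\{\eta'\geq-B\}$. Both $\psi$ and $\psi^2$ are Lipschitz functions of these three quantities. Taking $\epsilon=1/N$ gives a set $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|\leq C(\log H+D\log N)$ and $\sup_{\mathcal G}Y_\psi\leq\max_{\mathcal N}Y_\psi+C$. Thus $\E\varepsilon\leq C(\log H+D\log N)/N$, and \eqref{eq:reduce} proves (b).

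\medskip
\noindent\underline{Proof of (c).} For $\delta\in\R^p$ let $W_\delta(x)=\delta^\top\Sigma^{-1/2}x$, so that $PW_\delta^2=\|\delta\|_2^2$. Apply Lemma \ref{lem:dual} to $(R/T)W_\delta\mathbf 1\{r_{W_\delta}\leq T\}$ and let $T\to\infty$. This gives $P[f_0h'(\eta)W_\delta]=0$. Define
\[
\varphi_\delta=f_0\Rem(\eta,W_\delta)+2048L^2(M_0+1)(|W_\delta|-2B)_+^2 .
\]
Use Lemma \ref{lem:dual} on $\{r_{W_\delta}\leq R\}$, and \eqref{eq:bad} on the complement. This gives $P\varphi_\delta\geq\|\delta\|_2^2$ for every $\delta$. Moreover,
\begin{equation}
|\varphi_\delta|\leq CW_\delta^2,\qquad|\varphi_\delta-\varphi_{\delta'}|\leq C|W_{\delta-\delta'}|(|W_\delta|+|W_{\delta'}|).
\label{eq:lip}
\end{equation}
By H\"older's inequality and (C3), $P|W_\delta|\geq(PW_\delta^2)^{3/2}(PW_\delta^4)^{-1/2}\geq4c_1\|\delta\|_2$ for some $c_1=c_1(\sigma)>0$. Let $\mathcal E$ be the event on which the following hold.
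\begin{enumerate}
\item[(E1)] $\frac12\|\delta\|_2^2\leq\|W_\delta\|_N^2\leq2\|\delta\|_2^2$ for all $\delta$.
\item[(E2)] $P_N|W_\delta|\geq c_1\|\delta\|_2$ for all $\delta$.
\item[(E3)] $|P_N[f_0h'(\eta)W_\delta]|\leq c_1c_B\|\delta\|_2$ for all $\delta$.
\item[(E4)] $P_N\varphi_\delta\geq\frac12\|\delta\|_2^2$ whenever $N^{-1/2}\leq\|\delta\|_2\leq3B$.
\end{enumerate}

We claim that $\PP(\mathcal E^c)\leq Ce^{-cN}$ when $N\geq Cp$. For a fixed unit vector $\delta$, the summands in (E1)--(E3) have bounded sub-exponential norm. By Bernstein's inequality, each average is within any prescribed constant of its mean except with probability $2e^{-cN}$. Take a union bound over a net of the sphere of small constant radius, which has $e^{Cp}$ points. The quadratic form in (E1) and the linear form in (E3) are controlled by their values on the net. So is the function in (E2), which is $\sqrt2$-Lipschitz under (E1).

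For (E4), cover the range of $\delta$ by $O(\log N)$ shells $r\leq\|\delta\|_2\leq2r$. Each shell has an $\epsilon r$-net with at most $(5/\epsilon)^p$ points. By \eqref{eq:lip}, $\varphi_\delta/r^2$ has bounded sub-exponential norm on the shell. So at each net point $P_N\varphi_\delta\geq\|\delta\|_2^2-r^2/4$, except with probability $2e^{-cN}$. Under (E1), \eqref{eq:lip} and the Cauchy--Schwarz inequality show that passing to the nearest net point changes $P_N\varphi_\delta-\|\delta\|_2^2$ by at most $C\epsilon r^2$. A small constant $\epsilon$ gives (E4). The total failure probability is at most $C(\log N)e^{Cp-cN}$, which proves the claim.

Work on $\mathcal E$, and equip $\R^N$ with the norm $P_N|\cdot|$. By (E2) and (E3), the functional $W_\delta\mapsto P_N[f_0h'(\eta)W_\delta]$ has norm at most $c_B$ on the subspace $\{W_\delta\}$. By the Hahn--Banach theorem it equals $\langle e,W_\delta\rangle_N$ for some $e\in\R^N$ with $\|e\|_\infty\leq c_B$. Put $f=f_0-e/h'(\eta)$. Then $\|f-f_0\|_\infty\leq1$ and $\langle f,h'(\eta)W_\delta\rangle_N=0$ for all $\delta$.

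Each $m\in\M$ has the form $h(\eta+W_\delta)$, with $|W_\delta|\leq2B$ and $c_B|W_\delta|\leq|m-\mu|\leq|W_\delta|/4$ on the database. By (E1), $\|\delta\|_2\leq3B$. Also $\langle f,m-\mu\rangle_N=\langle f,\Rem(\eta,W_\delta)\rangle_N$, so
\begin{equation}
|\langle f,m-\mu\rangle_N|\leq(M_0+1)\|W_\delta\|_N^2/8\leq C\|m-\mu\|_N^2 .
\label{eq:upper}
\end{equation}
The second term of $\varphi_\delta$ vanishes on the database. If $\|\delta\|_2\geq N^{-1/2}$, then (E4) and (E1) give
\[
\langle f,m-\mu\rangle_N\geq\tfrac12\|\delta\|_2^2-\tfrac18\|W_\delta\|_N^2\geq\tfrac18\|W_\delta\|_N^2\geq2\|m-\mu\|_N^2 .
\]
If $\|\delta\|_2<N^{-1/2}$, then $\|m-\mu\|_N^2\leq1/N$, and \eqref{eq:upper} gives the same lower bound up to $C/N$. Thus \eqref{eq:sandwich} holds on $\mathcal E$ with $\varepsilon=C/N$, and \eqref{eq:reduce} proves (c). \qed

\appendix
\section{Additional Proofs}
\label{app}

\subsection{Proof of Theorem \ref{thm:loading}}
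The constraint on $\widehat w$ gives $x_*^\top\beta=\langle\widehat w,\eta\rangle_N$. On $[h(-B),h(B)]$ we have $t(1-t)\geq c_B$ and $|(h^{-1})''(t)|\leq c_B^{-2}$. Hence
\[
\Big|\eta-h^{-1}(\hmu)-\frac{\mu-\hmu}{\hmu(1-\hmu)}\Big|\leq\frac{(\mu-\hmu)^2}{2c_B^2}.
\]
So the center of \eqref{eq:loading} differs from $x_*^\top\beta$ by at most $|\xi|+\|\widehat w\|_\infty\|\mu-\hmu\|_N^2/(2c_B^2)$. Here $\xi$ is the variable in \eqref{eq:hoeffding} with $v=\widehat w/\{\hmu(1-\hmu)\}$, $m=\hmu$ and $M=\|\widehat w\|_\infty/c_B$. Now apply \eqref{eq:hoeffding} and the first claim of Proposition \ref{prop:cover}, whose proof does not use $N\geq3/\alpha$. The interval fails with conditional probability at most $2\gamma$.

Let $\mathcal E$ be the event in the proof of Theorem \ref{thm:length}(c). By (E2), the functional $W_\delta\mapsto\delta^\top\Sigma^{-1/2}x_*$ is well defined on the subspace $\{W_\delta\}$ of $\R^N$. Its norm with respect to $P_N|\cdot|$ is at most $\|\Sigma^{-1/2}x_*\|_2/c_1$. A Hahn--Banach extension is a vector $w$ with $N^{-1}\sum_iw_iX_i=x_*$. Therefore $\|\widehat w\|_\infty\leq\|\Sigma^{-1/2}x_*\|_2/c_1$ on $\mathcal E$, and \eqref{eq:main} completes the proof. \qed

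\subsection{Proof of Theorem \ref{thm:minimax}}
The assumptions imply $p\to\infty$, $\log N\lesssim\log p$ and $\log N=o(\sqrt n)$.

\medskip
\noindent\underline{Upper bound.} We use the following consequence of \citet[Theorem 11.4]{gyorfi2002}. Suppose a $[0,1]$-valued class contains $\mu$, and its empirical $L^1$ covering numbers at radius $c/n$ are at most $\mathcal N$. Then a least squares estimator over the class, computed up to $1/n$, has $\E\tau^2\leq C(1+\log\mathcal N)/n$. For $k$-sparse logistic functions, Haussler's bound gives $\E\tau^2\leq Ck\log p/n$.

If $K\log p\leq\sqrt n$, use the $K$-sparse estimator with half-length $C\sqrt{K\log p/n}$. This interval is honest by Markov's inequality. Otherwise, fit the $k$-sparse estimator on half of the labeled records, and use it as the pilot for the remaining records. Let $\F$ be the class of $K$-sparse linear functions, for which $H\leq p^K$ and $D=K$. Proposition \ref{prop:cover} and Theorem \ref{thm:length}(b) give the stated rate.

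\medskip
\noindent\underline{Constructions for the lower bound.} Under $\mathbf P_0$, let $A$ be uniform on $[-1,1]$, let $Z\sim N(0,I_{p-1})$ be independent of $A$, and let the case probability be $\mu_0(a)=h(a)$. Then $\mathbf P_0\in\Theta(1)$.

Let $1\leq s\leq p^{1/3}$, and let $r>0$ satisfy $r^2\log N\to0$; every choice of $r$ below does. Take $s$ disjoint blocks of $\ell=\lfloor(p-1)/s\rfloor$ coordinates of $Z$. Let $\mathcal D$ consist of the vectors that have one entry $r/\sqrt s$ in each block and zeros elsewhere. Then $\delta^\top\delta'=r^2J/s$, where $J$ counts the blocks in which $\delta$ and $\delta'$ agree. For independent uniform draws from $\mathcal D$, $J\sim\mathrm{Bin}(s,1/\ell)$.

We use two families of laws $\mathbf P_\delta$, $\delta\in\mathcal D$, with case probability $\mu_\delta=\Psi(\theta'a+\delta^\top z)$. In this proof $\Psi=h$ and $\theta'=1$. For later use, family (I) also allows $\Psi=\Phi$ and $\theta'\in[0,2]$.
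\begin{enumerate}
\item[(I)] $X$ has the same law as under $\mathbf P_0$.
\item[(II)] $(A,y)$ has the same law as under $\mathbf P_0$, and $Z\mid A,y\sim N((y-\frac12)\delta,I)$.
\end{enumerate}
In (II), Bayes' formula gives the log-odds $a+\delta^\top z$. The density of $A$ given $Z$ is a mixture of $h(a)$ and $h(-a)$, so it is at most $1$. The law of $X$ is within total variation distance $r$ of its law under $\mathbf P_0$.

In both families $\mathbf P_\delta(|\delta^\top Z|>1)\leq2e^{-1/(8r^2)}=o(1/N)$. Let $\widetilde{\mathbf P}_\delta$ be $\mathbf P_\delta$ conditioned on $|\delta^\top Z|\leq1$. Conditioning changes neither $\mu_\delta$ nor the law of $A$ given $Z$, and it bounds the linear predictor by $3$. The matrix $\Sigma$ is within $o(1)$ of its value under $\mathbf P_0$ in operator norm, and the sub-Gaussian norms are bounded by an absolute constant. So $\widetilde{\mathbf P}_\delta\in\Theta(s+1)$ for large $n$. For $s<K$, an interval that is honest over $\Theta(K)$ therefore satisfies
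\begin{equation}
\PP\{\mu_\delta(X_*)\in\CI(X_*)\}\geq1-\alpha-o(1)
\label{eq:transfer}
\end{equation}
uniformly in $\delta$, when the data come from $\mathbf P_\delta$ and $X_*$ comes from $\mathbf P_0$.

Let $\Lambda_\delta$ be the likelihood ratio of the data under $\mathbf P_\delta$ with respect to $\mathbf P_0$. The next lemma adapts the second moment method for sparse alternatives \citep{ingster2010} to coverage of a random patient.

\begin{Lemma}
\label{lem:hidden}
Let $s=K-1$. There is $c_0=c_0(\alpha)>0$ with the following property. If $\E_0[\Lambda_\delta\Lambda_{\delta'}]\leq e^{c_0}p^{J/6}$ for all $\delta,\delta'\in\mathcal D$, then every interval satisfying \eqref{eq:transfer} has $\E_0|\CI(X_*)|\geq cr$ for large $n$.
\end{Lemma}
\begin{proof}
Choose $\epsilon>0$ with $\omega:=1-\Phi(\epsilon)>\alpha$. Let $\mathbf Q_0$ be the joint law of the data and $X_*$ under $\mathbf P_0$. Under $\mathbf Q_\delta^\pm$, draw the data from $\mathbf P_\delta$, and draw $X_*$ from $\mathbf P_0$ conditioned on $\pm\delta^\top Z_*>\epsilon r$. The events
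\[
E^+=\{\sup\CI(X_*)\geq\Psi(\theta'A_*+\epsilon r)\},\qquad E^-=\{\inf\CI(X_*)\leq\Psi(\theta'A_*-\epsilon r)\}
\]
do not involve $\delta$. Under $\mathbf Q_\delta^\pm$, coverage implies $E^\pm$. Let $\mathbf Q^\pm$ be the average of $\mathbf Q^\pm_\delta$ over $\mathcal D$. By \eqref{eq:transfer},
\[
\{1-\mathbf Q^+(E^+)\}+\{1-\mathbf Q^-(E^-)\}\leq\alpha/\omega+o(1).
\]
In the second moment of $d\mathbf Q^\pm/d\mathbf Q_0$, the new patient contributes the factor
$\omega^{-2}\,\PP(\delta^\top Z_*>\epsilon r,\ \delta'^\top Z_*>\epsilon r)$.
This factor equals $1$ if $J=0$, and is at most $1/\omega$ otherwise. Since $s/\ell\lesssim p^{-1/3}$,
\[
1+\chi^2(\mathbf Q^\pm,\mathbf Q_0)\leq e^{c_0}\,\E(p^{1/6}/\omega)^J\leq\exp\{c_0+sp^{1/6}/(\ell\omega)\}=e^{c_0}+o(1).
\]
For small $c_0$, both total variation distances are thus at most $(1-\alpha/\omega)/4$. Hence $\mathbf Q_0(E^+\cap E^-)\geq(1-\alpha/\omega)/2-o(1)$. On this event $|\CI(X_*)|\geq cr$.
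\end{proof}

\noindent\underline{The third term.} Use family (II) and reveal all $N$ labels, which can only help the procedure. Then $\E_0[\Lambda_\delta\Lambda_{\delta'}]=\exp\{Nr^2J/(4s)\}$. Lemma \ref{lem:hidden} applies with $r^2=cK\log p/N$.

\medskip
\noindent\underline{The second term.} Use family (I). Only the labeled records contribute, and
\[
\E_0[\Lambda_\delta\Lambda_{\delta'}]=\Big\{1+\E\frac{(\mu_\delta-\mu_0)(\mu_{\delta'}-\mu_0)}{\mu_0(1-\mu_0)}\Big\}^n .
\]
Given $A=a$, the two factors in the numerator are $\psi(G)$ and $\psi(G')$. Here $\psi(x)=\Psi(\theta'a+rx)-\mu_0(a)$, and $G,G'$ are jointly standard normal with correlation $J/s\in[0,1]$. Put $d(a)=\E\psi(G)$. The Hermite expansion gives $\E\psi(G)\psi(G')\leq d(a)^2+(J/s)\operatorname{Var}\psi(G)$. Also $\operatorname{Var}\psi(G)\leq r^2$, because $\psi$ is $r$-Lipschitz. Therefore
\begin{equation}
\E_0[\Lambda_\delta\Lambda_{\delta'}]\leq\exp\big\{Cn\,\E d(A)^2+Cnr^2J/s\big\}.
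\label{eq:second}
\end{equation}
For $\Psi=h$ and $\theta'=1$ we have $|d|\leq r^2/8$. Lemma \ref{lem:hidden} applies with $r^2=c\min\{K\log p/n,\ n^{-1/2}\}$.

\medskip
\noindent\underline{The first term.} Use family (I) with $s=k-1$ and $r^2=c'k\log p/n$. Since $\PP(J>s/2)\leq2^s\ell^{-s/2}$, a greedy choice gives $\mathcal D'\subset\mathcal D$ with $|\mathcal D'|\geq(\ell/4)^{s/2}$ and $J\leq s/2$ for all distinct pairs. Thus $\log|\mathcal D'|\geq ck\log p$, and distinct members satisfy $\|\delta-\delta'\|_2\geq r$.

Let $\zeta=(1/2-\alpha)/4$. Suppose that an honest interval has expected length at most $\epsilon^2r$ throughout $\Theta(k)$, where $0<\epsilon\leq\zeta$. Define
\[
\Pi_\delta=\PP\big\{\mu_\delta(X_*)\in\CI(X_*),\ |\CI(X_*)|\leq\epsilon r\ \big|\ \text{data}\big\},
\]
with $X_*$ drawn from $\mathbf P_0$ and any randomization included in the data. Apply honesty and Markov's inequality under $\widetilde{\mathbf P}_\delta$, and then pass to $\mathbf P_\delta$. This gives $\E_\delta\Pi_\delta\geq1-\alpha-\epsilon-o(1)\geq1/2+2\zeta$. Hence $\Pi_\delta\geq1/2+\zeta$ with $\mathbf P_\delta$-probability at least $\zeta$.

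If $\Pi_\delta$ and $\Pi_{\delta'}$ were both at least $1/2+\zeta$ for distinct $\delta,\delta'\in\mathcal D'$, we would have
\[
2\zeta\leq\PP\{|\mu_\delta-\mu_{\delta'}|(X_*)\leq\epsilon r\}\leq\PP\{|(\delta-\delta')^\top Z_*|\leq\epsilon r/h'(2)\}+o(1)\leq C\epsilon+o(1).
\]
This is false for a small constant $\epsilon$. So the data identify $\delta$ with probability at least $\zeta$. On the other hand, the Kullback--Leibler divergence of the data from their law under $\mathbf P_0$ is at most $nr^2/8$. Fano's inequality gives $\zeta\leq(nr^2/8+\log2)/(ck\log p)$, which is false for small $c'$ and large $n$. Hence $\mathbf L(k,K)\geq\epsilon^2r$. The three lower bounds together prove the theorem. \qed

\subsection{Proof of Proposition \ref{prop:necessity}}
For (i)--(iii) we use family (I), and choose the reference law and $\theta'$ so that $d(A)=0$ in \eqref{eq:second}.
\begin{enumerate}
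\item[(i)] Take $\Psi=\Phi$, $\mu_0=\Phi$ and $\theta'=\sqrt{1+r^2}$.
\item[(ii)] Take $A$ uniform on $\{-1,1\}$ and $\Psi=\mu_0=h$. We have $h(1+x)+h(1-x)=1+\sinh1/(\cosh1+\cosh x)$, so $\E h(1+rG)\leq h(1)$. For small $r$ there is therefore $\theta'\in[1,2]$ with $\E h(\theta'+rG)=h(1)$. By symmetry, $d(1)=d(-1)=0$.
\item[(iii)] Take $\Psi=h$, $\mu_0=1/2$ and $\theta'=0$.
\end{enumerate}
In each case $\mathbf P_0$ and $\widetilde{\mathbf P}_\delta$ belong to the modified classes $\Theta(k)$ and $\Theta(K)$, so \eqref{eq:transfer} holds. The proof of Lemma \ref{lem:hidden} uses nothing about $A$ except $|A|\leq1$ and independence from $Z$. The lemma therefore applies with $r^2=cK\log p/n$.

For the last statement we combine the argument of \citet{barber2020} with the bridge distribution of \citet{wang2003}. Let $V$ have density $\{2\pi\cosh(v/2)\}^{-1}$. Its characteristic function is $1/\cosh\pi t$, and that of the standard logistic law is $\pi t/\sinh\pi t$. Their product is $2\pi t/\sinh2\pi t$. Hence $\E h(2a+V)=h(a)$ for all $a$.

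Divide $[0,1]$ into $T$ equal cells. Let $\theta=2$, and let $g$ take an independent copy of $V$ as its value on each cell. As $T\to\infty$, the $N+1$ patients fall into distinct cells with probability tending to one. On that event, after averaging over $g$, the labels have the same conditional law as under $\eta(a,z)=a$. The target is $h(2A_*+V)$, with $V$ independent of the data and of $X_*$. Honesty thus implies $\PP\{h(2A_*+V)\in\CI(X_*)\}\geq1-\alpha$ under $\eta(a,z)=a$.

Given $A_*$, the variable $h(2A_*+V)$ has density at most $C\{t(1-t)\}^{-1/2}$ on $(0,1)$. An interval of length $l$ therefore contains it with probability at most $C\sqrt l$. By Jensen's inequality, $1-\alpha\leq C(\E|\CI(X_*)|)^{1/2}$. \qed

\end{document}
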